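\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\el}{\mathfrak e}
\newcommand{\st}{\mathfrak s}
\newcommand{\tO}{\widetilde O}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\newcommand{\EXPABS}{\textsc{exp3-abs}}
\newcommand{\CAP}{\textsc{exp3-cap}}
\newcommand{\COV}{\textsc{cover-elim}}

\title{The Price of the Missing Labels in Online Learning with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

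\begin{document}
\maketitle

\begin{abstract}
We study online classification in which the learner may abstain at a fixed
cost $c<1/2$, sees no label when it does, and competes with pairs made of a
predictor and a rejector. The known guarantees match the usual ones for full
feedback, which suggests that the missing labels are harmless. We show that
they can multiply the minimax regret by $T^{1/4}$, and we identify the rejector
classes for which they matter. Up to logarithmic factors, with predictors of
dimension $d$ and rejectors of dimension $v$, the regret is $\sqrt{vT}+d$ with
full feedback and
\[
\sqrt{vT}+\min\{md,\sqrt{dT}\}
\]
when abstaining hides the label. Here $m$ is the eluder dimension of the
rejectors in the adversarial setting and their star number in the stochastic
setting. The upper bounds hold for all classes. The lower bounds hold for every
rejector class, already with halfspaces as predictors. In the adversarial
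setting, no class of experts has a gap larger than $T^{1/4}$, up to logarithmic
factors.
\end{abstract}

\section{Introduction}

A system that makes predictions online can often decline a case and pay a small
fixed cost. A credit model can turn an application away, and an assistant can
say that it does not know. In both cases the system never finds out whether its
prediction would have been right. We ask how much this loss of information
costs.

In the batch setting, learning with abstention goes back to \citet{Chow70}.
\citet{CDM16} proposed to learn a pair of functions: a predictor $h\in\cH$, and
a separate rejector $r\in\cR$ that decides where $h$ is used.
\citet{CDGMY18} introduced the online version, in which abstaining hides the
label. Their algorithm \EXPABS\ has regret $O(\sqrt{T\ln K})$ against $K$ pairs
over $T$ rounds. This is also the optimal rate for $K$ arbitrary experts with
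full feedback, so at this level of detail nothing is lost.

That bound charges predictors and rejectors alike, since
$\ln K=\ln|\cH|+\ln|\cR|$. Yet the predictor is often a large model and the
rejector a simple rule. Moreover, \citet{NZ20} showed that a learner who may
abstain, and who always sees the label, has regret $O(\ln|\cH|)$ against
predictors that never abstain. Running their algorithm once per rejector gives
$O(\sqrt{T\ln|\cR|}+\ln|\cH|)$ against pairs. Thus, with full feedback, the
complexity of the predictors does not multiply the horizon. They left open
whether fast rates of this kind are possible in the model of \citet{CDGMY18}.

This paper determines when they are. The answer depends on a property of the
rejectors that plays no role with full feedback: the number of separate regions
in which a good predictor could be hidden. Finding out whether a region is worth
predicting on can take about $d$ labels, and each label must be bought with a
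prediction. Table~\ref{tab:rates} gives the resulting rates.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Setting & $d,v$ & Full feedback & Abstaining hides the label\\
\midrule
Adversarial & Littlestone dimensions & $\sqrt{vT}+d$ &
  $\sqrt{vT}+\min\{\el d,\sqrt{dT}\}$\\
Stochastic & VC dimensions & $\sqrt{vT}+d$ &
  $\sqrt{vT}+\min\{\st d,\sqrt{dT}\}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to logarithmic factors (Theorem~\ref{th:main}). The
predictors have dimension $d$. The rejectors have dimension $v$, eluder
dimension $\el$ and star number $\st$. Our contribution is the last column.}
\label{tab:rates}
\end{table}

Our results are organized as follows. In Section~\ref{sec:adv} we give an
algorithm for the adversarial setting, \CAP. It combines one learner per
rejector, possibly exponentially many, and pays for the regret of these learners
only about $\el$ times. With finitely many rejectors it also yields an
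efficient, dimension-free method for linear predictors.

In Section~\ref{sec:sto} we turn to the stochastic setting. We prove a lower
bound for halfspaces that applies to both settings, and give a second algorithm,
\COV, that replaces the eluder dimension with the star number. In
Section~\ref{sec:ex} we work out examples. For halfspaces in dimension $\sqrt T$
and rejectors that look only at the norm of the input, hiding labels can raise
the regret from $T^{1/2}$ to $T^{3/4}$. We show that this is the largest
possible gap. Appendix~\ref{app:related} discusses further related work and the
sources of our techniques.

\section{Learning Problem}
\label{sec:problem}

Let $\cX$ be an input space, $\cH\subseteq\{\pm1\}^\cX$ a class of predictors,
and $\cR\subseteq\{0,1\}^\cX$ a class of rejectors. We say that $r$
\emph{accepts} $x$ if $r(x)=1$ and \emph{rejects} $x$ otherwise. The actions are
$-1$, $+1$ and $\bot$ (abstain). Fix $c\in(0,1/2)$ and put $\kappa=1-2c$. The
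loss on a label $y\in\{\pm1\}$ is
\[
\ell(a,y)=1_{a\ne y}\quad(a=\pm1),\qquad \ell(\bot,y)=c .
\]
For a distribution $f$ over actions, $\ell(f,y)$ is the expected loss. The
expert $\xi=(h,r)$ takes the action $\xi(x)=h(x)$ if $r$ accepts $x$, and
$\xi(x)=\bot$ otherwise.

In round $t=1,\dots,T$, where $T\ge2$ is known, the learner sees $x_t$ and takes
a possibly random action $a_t$. With \emph{censored feedback} it sees $y_t$ only
if $a_t\neq\bot$. With \emph{full feedback} it always sees $y_t$. Its regret
against the class $\cE=\cH\times\cR$ is
\[
R_T=\sup_{\xi\in\cE}\E\Big[\sum_{t=1}^T\ell(a_t,y_t)-\ell(\xi(x_t),y_t)\Big].
\]
In the \emph{adversarial setting} the sequence $(x_t,y_t)$ is arbitrary and
fixed in advance. In the \emph{stochastic setting} it is i.i.d.\ from an unknown
distribution, and we make the usual measurability assumptions. The minimax
regret is the infimum over learners of the worst-case regret.

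\citet{CDGMY18} require $a_t$ to be the action of some expert. Our lower bounds
apply to such learners as well. The two protocols coincide once the constant
functions are added to $\cH$ and $\cR$, which changes each dimension in this
paper by at most two.

Besides the VC and Littlestone dimensions, we use two known parameters, both
centered at the rejector that accepts nothing.
\begin{itemize}
\item The \emph{eluder dimension} $\el$ of $\cR$ is the supremum of the $m$ for
which there are points $x_1,\dots,x_m$ and rejectors $r_1,\dots,r_m\in\cR$ with
$r_i(x_i)=1$ and $r_i(x_j)=0$ for all $j<i$.
\item The \emph{star number} $\st$ is defined in the same way, with
$r_i(x_j)=0$ for all $j\neq i$.
\end{itemize}
If $|\cR|\ge2$, then $1\le\st\le\el\le|\cR|$. Both parameters may be infinite.

For the lower bounds, let $\cR$ be any class of rejectors on any set $\cU$. Its
\emph{halfspace instance} has inputs $x=(u,z)\in\cU\times S^{d-1}$, where
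$S^{d-1}$ is the unit sphere of $\mathbb R^d$. The rejectors act on $u$, and the
predictors are
\[
\cH_d=\big\{(u,z)\mapsto\sign(w\cdot z):w\in\{-T,\dots,T\}^d\big\},
\qquad \sign(0)=+1 .
\]
This class has VC dimension $d$ and Littlestone dimension between $d$ and
$d\log_2(2T+1)$. The weights are integers only to keep the latter finite. A
natural case is $u=\|x\|$ and $z=x/\|x\|$, as in the experiments of
\citet{CDGMY18}.

The notation $\tO$ hides powers of $\ln T$ and factors that depend only on $c$.
We write $c'$ for a positive constant that depends only on $c$, and $T_0(c)$ for
a sufficiently large one.

\begin{theorem}
\label{th:main}
Fix one of the two settings, and let $T\ge T_0(c)$ and $1\le d,v\le T$.
\begin{enumerate}
\item For all classes $\cH$ of dimension $d$ and $\cR$ of dimension $v$, the
minimax regret is at most $\tO(1)$ times the corresponding entry of
Table~\ref{tab:rates}.
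\item For every class $\cR$ of dimension $v$, the minimax regret of its
halfspace instance in dimension $d$ is at least $c'/\ln^2T$ times the same
entry.
\end{enumerate}
\end{theorem}

The upper bounds also apply to every subclass of $\cH\times\cR$. All proofs are
in the appendix.

\section{Adversarial setting}
\label{sec:adv}

We begin with finite classes. Each rejector gets its own learner for $\cH$, which
runs on the rounds that the rejector accepts. Labels arrive with importance
weights, so we need the following interface.

In each of its rounds, a \emph{base learner} receives $x_t$ and a \emph{cap}
$W_t>0$, and the caps are nondecreasing. It outputs a distribution $f_t$ over
actions that abstains with probability at most $1/2$. It then receives a weight
$\omega_t\in[0,W_t]$, together with $y_t$ if $\omega_t>0$. We say that it has
\emph{overhead} $D$ if, for every such sequence of any length $n$ and every
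$h\in\cH$,
\begin{equation}
\label{eq:base}
\sum_{t=1}^n\omega_t\,\ell(f_t,y_t)\le
\sum_{t=1}^n\omega_t1_{h(x_t)\neq y_t}+DW_n .
\end{equation}
The next lemma is a weighted variant of the result of \citet{NZ20}. Their rule
can abstain with probability one, so we use a different one.

\begin{lemma}
\label{lem:base}
Let $\cH$ be finite. Draw two predictors independently, with probabilities
proportional to
$\exp\big(-\frac{\kappa}{W_t}\sum_{s<t}\omega_s1_{h(x_s)\ne y_s}\big)$. Output
their label if they agree on $x_t$, and abstain otherwise. This is a base
learner with overhead $D=\ln|\cH|/\kappa$.
\end{lemma}

The term $DW_n$ is the obstacle. Suppose that the best rejector accepts an input
on which we predict with a small probability $p$. Its learner then needs a cap
of $1/p$ and may fall behind by $D/p$. Keeping $p$ above a floor $\gamma$ costs
$\gamma T+D/\gamma$, which is again of order $\sqrt{DT}$ at best.

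Instead, \CAP\ gives each rejector a credit of $D$ times its cap. When $x_t$
arrives, it raises the caps of all the rejectors that accept $x_t$ to a common
level. The added credit makes a prediction more likely, and the level stops
rising as soon as it covers the importance weight.

\begin{framed}
\noindent\textbf{Algorithm 1: \CAP.} Input: a finite class $\cR$, a rate
$\eta>0$, and a base learner with overhead $D$. For each $r\in\cR$, start a copy
of the base learner and set $\widehat L(r)=W(r)=0$. In round $t$:
\begin{enumerate}
\item Receive $x_t$ and let $A_t=\{r:r(x_t)=1\}$. For $\lambda\ge0$, define
\[
W^\lambda(r)=\max\{W(r),\lambda\,r(x_t)\},\qquad
q_t^\lambda(r)\propto\exp\big(-\eta(\widehat L(r)-DW^\lambda(r))\big).
\]
\item Let $\lambda_t$ be the least $\lambda\in[0,T]$ with
$\lambda\,q_t^\lambda(A_t)\ge2$, or $T$ if there is none. Set
$q_t=q_t^{\lambda_t}$ and $W\leftarrow W^{\lambda_t}$.
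\item For $r\in A_t$, give $x_t$ and the cap $W(r)$ to copy $r$, and let
$f_{r,t}$ be its output. For $r\notin A_t$, let $f_{r,t}=\bot$.
\item With probability $1/T$, predict $+1$. Otherwise draw $r\sim q_t$ and
$a_t\sim f_{r,t}$. Let $P_t$ be the overall probability of predicting, and set
$\omega_t=1_{a_t\ne\bot}/P_t$.
\item For $r\in A_t$, pass $\omega_t$ (and $y_t$, if seen) to copy $r$ and set
$\widehat\ell_t(r)=\omega_t\ell(f_{r,t},y_t)$. For $r\notin A_t$, set
$\widehat\ell_t(r)=c$. Add $\widehat\ell_t$ to $\widehat L$.
\end{enumerate}
\end{framed}

\begin{theorem}
\label{th:finite}
Let $N=|\cR|$ and $\eta=\sqrt{(\ln N)/T}$, or any $\eta>0$ if $N=1$. With
censored feedback, \CAP\ has regret
\[
R_T\le3\sqrt{T\ln N}+2\el D(1+\ln T)+1,
\]
where $\el$ may be taken to be the eluder dimension of $\cR$ restricted to
$\{x_1,\dots,x_T\}$.
\end{theorem}

The algorithm does not need to know $\el$. The proof accounts for the credit one
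level at a time. Credit issued at level $\lambda$ goes to rejectors of total
probability at most $2/\lambda$. The rounds in which some cap crosses that level
form an eluder sequence, so there are at most $\el$ of them.

The base learner enters only through \eqref{eq:base}, so it can be a convex
method. \citet{CDGMY18} pointed out that a convex surrogate is hard to use here,
since the learner must be able to observe it when abstaining. For the predictor,
\CAP\ removes this requirement.

\begin{corollary}
\label{cor:linear}
Let $\cX$ lie in the unit ball of a Hilbert space, and let $B>0$. There is a base
learner that makes at most one projected gradient step per round and for which
the expected total loss of \CAP\ is at most
\[
\min_{\|w\|\le B,\ r\in\cR}\sum_{t=1}^T
\Big[r(x_t)(1-y_t\,w\cdot x_t)_++c\,(1-r(x_t))\Big]
+3\sqrt{T\ln N}+8\el B^2(1+\ln T)+1 .
\]
\end{corollary}

A round then takes at most $N$ gradient steps and the solution of one monotone
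scalar equation.

For infinite classes we use a finite cover. An arbitrary cover of $\cR$ could
have a much larger eluder dimension than $\cR$, so we use one whose members
always agree with some rejector on the inputs seen so far.

\begin{theorem}
\label{th:infinite}
Let $\cH$ and $\cR$ have Littlestone dimensions $d\ge1$ and $v\ge0$. The
adversarial minimax regret is $\tO(\sqrt{vT}+\min\{\el d,\sqrt{dT}\})$ with
censored feedback, and $\tO(\sqrt{vT}+d)$ with full feedback.
\end{theorem}

\section{Stochastic setting}
\label{sec:sto}

We first show that the extra term in Table~\ref{tab:rates} is necessary, even
for i.i.d.\ data. We then show that in this setting the star number accounts for
all of it.

\subsection{Detection problem}

Take $n$ regions of equal mass, each accepted by its own rejector. In every
region, the labels are slightly too noisy for any prediction to beat abstention.
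Now modify one region so that some halfspace does beat abstention there. Suppose
that the modification cannot be detected with fewer than $d$ labels from that
region. The learner must then either buy $nd$ labels or give up a gain of order
$T/n$. The choice $n=\min\{\st,\sqrt{T/d}\}$ gives the rate in
Table~\ref{tab:rates}. An adversary can present the regions one after another
and stop at the modified one, so an eluder sequence is enough for it.

The work lies in hiding the modification. Detecting a good halfspace can be much
easier than learning it, and the learner chooses which labels to buy. We add to
the conditional mean of the label a sinusoid along the normal of the halfspace.
A sinusoid of frequency $M$ improves the halfspace by about $1/M$. Its effect on
the joint law of any $O(d/\ln T)$ labels is exponentially small in $M^2$.

\begin{theorem}
\label{th:lower}
Let $|\cR|\ge2$, $T\ge T_0(c)$ and $1\le d\le T$. Put $m=\st$ in the stochastic
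setting and $m=\el$ in the adversarial setting. With censored feedback, the
minimax regret of the halfspace instance of $\cR$ is at least
$c'\min\{md,\sqrt{dT}\}/\ln^2T$.
\end{theorem}

\subsection{Covering the accepted regions}

The subset feedback graph of \citet{CDGMY18} lets one expert collect labels for
another whose accepted region it contains. We let several experts do this
jointly. Given a finite nonempty family $\cA\subseteq\cR$, take a minimal
nonempty subfamily $\cC\subseteq\cA$ whose accepted regions have the same union.
If $|\cC|\ge2$, each member of $\cC$ accepts a point that all the other members
reject. Hence
\begin{equation}
\label{eq:cover}
|\cC|\le\st .
\end{equation}
A random member of $\cC$ therefore supplies labels to all of $\cA$ at a rate of
order $1/\st$. If every member of $\cA$ is nearly optimal, these labels are
cheap.

\subsection{\COV\ algorithm}

A \emph{rule} $f$ maps inputs to distributions over actions. It is
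\emph{attached} to $r$ if it always abstains where $r$ rejects, and predicts
with probability at least $1/2$ where $r$ accepts. The algorithm keeps a set of
active rejectors, each with an attached rule. A learned rule can be better than
every expert, so even the best rejector may be eliminated. For this reason the
algorithm also stores the best rule certified so far.

Let $d$ and $v$ be the VC dimensions of $\cH$ and $\cR$. With $C$ a large
absolute constant, set
\[
W=4\st,\quad D=\frac{d\ln(T+1)}{\kappa},\quad \Lambda=(v+3)\ln(T+1),\quad
\ve(n)=C\Big(\sqrt{\frac\Lambda n}+\frac{W(\Lambda+D)}n\Big).
\]

\begin{framed}
\noindent\textbf{Algorithm 2: \COV.} Abstain for $n_0=\lceil\sqrt{vT}\rceil$
rounds. Let $\cA$ contain one rejector for each pattern of $\cR$ on these inputs.
Attach any rule $f_r$ to each $r\in\cA$, and set $\beta=\infty$. Then run the
following epoch repeatedly, with $n$ equal to the number of rounds played before
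the epoch.
\begin{enumerate}
\item Choose $\cC\subseteq\cA$ as in \eqref{eq:cover}. Let $\cH'$ contain one
predictor for each pattern of $\cH$ on the past inputs. For each $r\in\cA$, set
$Q(r)=0$ and start a new copy of the learner of Lemma~\ref{lem:base} on $\cH'$,
with constant cap $W$. Its state before round $t$ defines a rule $f_{r,t}$
attached to $r$.
\item In each of the next $n$ rounds, draw $r$ from the equal mixture of the
uniform distribution on $\cC$ and the distribution
$\pi_t(r)\propto\exp(Q(r)/W)$ on $\cA$. Follow $f_r$. Let $P_t$ be the
probability of predicting, given the past and $x_t$, and set
$\omega_t=1_{a_t\neq\bot}/P_t$, with $0/0=0$. For every $r\in\cA$ that accepts
$x_t$, update copy $r$ with weight $\omega_t$ and add $1/P_t$ to $Q(r)$.
\item At the end of the epoch, for each $r\in\cA$, set
\[
\widehat G_r=\frac1n\sum_t\omega_t\big(\ell(f_{r,t}(x_t),y_t)-c\big),
\qquad f_r\leftarrow\frac1n\sum_tf_{r,t}.
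\]
If $\min_r\widehat G_r+\ve(n)<\beta$, set $\beta$ to this value and store the
rule $f_r$ of a minimizer.
\item Remove from $\cA$ every $r$ with $\widehat G_r>\beta+\ve(n)$. If $\cA$
becomes empty, follow the last stored rule in all remaining rounds.
\end{enumerate}
\end{framed}

\begin{theorem}
\label{th:sto}
Let $1\le d,v\le T$. In the stochastic setting with censored feedback, \COV\ has
regret
\[
O\big(\sqrt{vT}\ln T+\st\,(v+d/\kappa)\ln^2T\big).
\]
The stochastic minimax regret is $\tO(\sqrt{vT}+\min\{\st d,\sqrt{dT}\})$ with
censored feedback, and $\tO(\sqrt{vT}+d)$ with full feedback.
\end{theorem}

\section{Examples}
\label{sec:ex}

Take halfspaces in $\mathbb R^d$ as predictors, and let the rejectors depend only
on $\|x\|$. For $2\le n\le T$ and $d\le T$, Theorem~\ref{th:main} gives the
following rates, up to logarithmic factors.

\begin{center}
\small
\begin{tabular}{llll}
\toprule
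Accepted region & Full feedback & Censored, stochastic & Censored, adversarial\\
\midrule
One of $n$ nested balls & $\sqrt T+d$ & $\sqrt T+d$ &
  $\sqrt T+\min\{nd,\sqrt{dT}\}$\\
One of $n$ disjoint shells & $\sqrt T+d$ & $\sqrt T+\min\{nd,\sqrt{dT}\}$ &
  $\sqrt T+\min\{nd,\sqrt{dT}\}$\\
Any union of these shells & $\sqrt{nT}+d$ & $\sqrt{nT}+\min\{nd,\sqrt{dT}\}$ &
  $\sqrt{nT}+\min\{nd,\sqrt{dT}\}$\\
\bottomrule
\end{tabular}
\end{center}

In the first row, $v\le\log_2n$ and $\st=1$, while listing the balls from
largest to smallest shows that $\el=n$. In the second, $v=1$ and $\st=\el=n$. In
the third, $v=\st=\el=n$, although there are $2^n$ rejectors.

With $n=d=\lceil\sqrt T\rceil$, the first row separates the stochastic setting
from the adversarial one, at $T^{1/2}$ against $T^{3/4}$. The second row
separates full from censored feedback by the same factor. That factor is the
largest possible, even for classes without a product structure.

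\begin{corollary}
\label{cor:price}
In the adversarial setting, for every class $\cE\subseteq\{-1,+1,\bot\}^\cX$
with $|\cE|\ge2$, the minimax regret with censored feedback is at most
$\tO(T^{1/4})$ times the minimax regret with full feedback. For every
$T\ge T_0(c)$, some class attains this ratio up to logarithmic factors.
\end{corollary}

\section{Conclusion}

We determined the cost of the labels lost by abstaining, for every rejector
class and the worst predictor class of a given dimension. The predictors'
dimension is paid once with full feedback. With censored feedback it is paid
$\st$ or $\el$ times, until the total reaches $\sqrt{dT}$. The shape of the
accepted regions thus matters even for rejector classes of VC dimension one.

Our bounds leave logarithmic gaps and treat $c$ as a constant. The lower bound
concerns halfspaces. Predictor classes whose usefulness can be tested with far
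fewer than $d$ labels may admit smaller regret, and a characterization for each
individual predictor class remains open.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2017)]{ALNS17}
Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R.~E.
Corralling a band of bandit algorithms. In \emph{COLT}, 2017.

\bibitem[Ben-David et~al.(2009)]{BPS09}
Ben-David, S., P\'al, D., and Shalev-Shwartz, S.
Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Beygelzimer et~al.(2011)]{BLLRS11}
Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R.~E.
Contextual bandit algorithms with supervised learning guarantees.
In \emph{AISTATS}, 2011.

\bibitem[Blanchard et~al.(2026)]{BEGNY26}
Blanchard, M., Edelman, E., Goel, S., Narayanan, S., and Yu, J.
Tight mistake-abstention tradeoffs for sequential prediction under adversarial
injections. arXiv:2611.28579, 2026.

\bibitem[Blumer et~al.(1989)]{BEHW89}
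Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.~K.
Learnability and the Vapnik-Chervonenkis dimension. \emph{J. ACM}, 1989.

\bibitem[Bousquet and Zhivotovskiy(2021)]{BZ21}
Bousquet, O. and Zhivotovskiy, N.
Fast classification rates without standard margin assumptions.
\emph{Information and Inference}, 2021.

\bibitem[Chow(1970)]{Chow70}
Chow, C. On optimum recognition error and reject tradeoff.
\emph{IEEE Trans. Inf. Theory}, 1970.

\bibitem[Cortes et~al.(2016)]{CDM16}
Cortes, C., DeSalvo, G., and Mohri, M.
Learning with rejection. In \emph{ALT}, 2016.

\bibitem[Cortes et~al.(2018)]{CDGMY18}
Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Yang, S.
Online learning with abstention. In \emph{ICML}, 2018. arXiv:1703.03478.

\bibitem[Daniely et~al.(2015)]{DSBS15}
Daniely, A., Sabato, S., Ben-David, S., and Shalev-Shwartz, S.
Multiclass learnability and the ERM principle. \emph{JMLR}, 2015.

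\bibitem[Davidson and Szarek(2001)]{DS01}
Davidson, K.~R. and Szarek, S.~J.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem[Dud\'ik et~al.(2011)]{Dudik11}
Dud\'ik, M., Hsu, D., Kale, S., Karampatziakis, N., Langford, J., Reyzin, L.,
and Zhang, T. Efficient optimal learning for contextual bandits.
In \emph{UAI}, 2011.

\bibitem[Foster et~al.(2020)]{FGMZ20}
Foster, D.~J., Gentile, C., Mohri, M., and Zimmert, J.
Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.

\bibitem[Foster et~al.(2021)]{FRSX21}
Foster, D.~J., Rakhlin, A., Simchi-Levi, D., and Xu, Y.
Instance-dependent complexity of contextual bandits and reinforcement learning:
A disagreement-based perspective. In \emph{COLT}, 2021.

\bibitem[Freedman(1975)]{Freedman75}
Freedman, D.~A. On tail probabilities for martingales.
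\emph{Ann. Probab.}, 1975.

\bibitem[Hanneke(2024)]{Hanneke24}
Hanneke, S. The star number and eluder dimension: Elementary observations about
the dimensions of disagreement. In \emph{COLT}, 2024.

\bibitem[Hanneke and Yang(2015)]{HY15}
Hanneke, S. and Yang, L. Minimax analysis of active learning.
\emph{JMLR}, 2015.

\bibitem[Helmbold et~al.(2000)]{HLL00}
Helmbold, D.~P., Littlestone, N., and Long, P.~M.
Apple tasting. \emph{Information and Computation}, 2000.

\bibitem[Luo et~al.(2022)]{LZZZ22}
Luo, H., Zhang, M., Zhao, P., and Zhou, Z.-H.
Corralling a larger band of bandits: A case study on switching regret for linear
bandits. In \emph{COLT}, 2022.

\bibitem[Marinov and Zimmert(2021)]{MZ21}
Marinov, T.~V. and Zimmert, J.
The Pareto frontier of model selection for general contextual bandits.
In \emph{NeurIPS}, 2021.

\bibitem[Montasser(2026)]{Montasser26}
Montasser, O. Agnostic online learning with reliable abstention.
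arXiv:2611.37947, 2026.

\bibitem[Neu and Zhivotovskiy(2020)]{NZ20}
Neu, G. and Zhivotovskiy, N.
Fast rates for online prediction with abstention. In \emph{COLT}, 2020.

\bibitem[Raman et~al.(2024)]{RSRT24}
Raman, V., Subedi, U., Raman, A., and Tewari, A.
Apple tasting: Combinatorial dimensions and minimax rates.
In \emph{COLT}, 2024.

\bibitem[Russo and Van~Roy(2013)]{RV13}
Russo, D. and Van~Roy, B.
Eluder dimension and the sample complexity of optimistic exploration.
In \emph{NIPS}, 2013.

\bibitem[Shamir(2018)]{Shamir18}
Shamir, O. Distribution-specific hardness of learning neural networks.
\emph{JMLR}, 2018.

\bibitem[van~der Hoeven(2020)]{vdH20}
van~der Hoeven, D.
Exploiting the surrogate gap in online multiclass classification.
In \emph{NeurIPS}, 2020.

\bibitem[Yu and Blanchard(2026)]{YB26}
Yu, J. and Blanchard, M.
Distribution-free sequential prediction with abstentions.
arXiv:2602.17918, 2026.

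\bibitem[Zinkevich(2003)]{Zinkevich03}
Zinkevich, M.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Further Related Work}
\label{app:related}

That abstention at a cost below $1/2$ gives fast rates was discovered by
\citet{BZ21} in the batch setting and by \citet{NZ20} online. In both works every
label is seen and the comparators never abstain. The full-feedback column of
Table~\ref{tab:rates} follows from their idea and standard tools.
\citet{YB26}, \citet{BEGNY26} and \citet{Montasser26} study censored feedback
with a different objective, in which mistakes and abstentions are bounded
separately.

With a single predictor, our problem is a form of apple tasting \citep{HLL00}.
There, the agnostic regret matches that of full feedback up to logarithmic
factors \citep{RSRT24}, in agreement with Table~\ref{tab:rates} for constant $d$.
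The gap that we find appears only when the predictor must also be learned.

Combining learners that can be starved of feedback is the subject of corralling
\citep{ALNS17}. Crediting a learner according to its largest inverse sampling
probability is an idea of \citet{FGMZ20}. The bounds in both papers are
polynomial in the number of learners, which here is $|\cR|$. \citet{LZZZ22}
obtain a logarithmic dependence by sharing observations and crediting cumulative
variance, a method aimed at base learners with regret of order $\sqrt T$. What
is new in \CAP\ is the common level for all accepting rejectors and the count of
level crossings by the eluder dimension. \COV\ builds on policy elimination
\citep{Dudik11}, and its reduction to finite classes follows \citet{BLLRS11}.

The eluder dimension is due to \citet{RV13} and the star number to \citet{HY15}.
See \citet{Hanneke24} for the centered combinatorial versions. \citet{FRSX21}
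found a similar division of roles between the two parameters for gap-dependent
regret in contextual bandits. Here they govern the worst-case agnostic regret.

\citet{MZ21} use an uninformative action and a good policy that is hard to detect
to prove lower bounds for model selection. Theorem~\ref{th:lower} combines such a
detection cost with a search over regions. The damping of sinusoids by Gaussian
smoothing is a familiar source of hardness for periodic targets
\citep{Shamir18}.

\section{Additional material for the adversarial setting}

\subsection{Finite classes}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $\mu$ be the probability that one drawn predictor errs on $(x_t,y_t)$. The
rule abstains with probability $2\mu(1-\mu)\le1/2$, and
\[
\ell(f_t,y_t)=\mu^2+2c\mu(1-\mu)=\mu-\kappa\mu(1-\mu).
\]
Put $\eta_t=\kappa/W_t$ and $L_t(h)=\sum_{s\le t}\omega_s1_{h(x_s)\ne y_s}$, and
define
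\[
\Phi_\eta(L)=-\frac1\eta\ln\Big(\frac1{|\cH|}\sum_he^{-\eta L(h)}\Big).
\]
Let $X$ be Bernoulli with mean $\mu$, and let $\theta=\eta_t\omega_t\le\kappa$.
Since $e^x\le1+x+x^2$ for $x\le1$, we have
$\ln\E e^{-\theta X}\le-\theta\mu+\theta^2\mu(1-\mu)$. Therefore
\[
\Phi_{\eta_t}(L_t)-\Phi_{\eta_t}(L_{t-1})
=-\frac1{\eta_t}\ln\E e^{-\theta X}\ge\omega_t\,\ell(f_t,y_t).
\]
By the power mean inequality, $\Phi_\eta(L)$ is nonincreasing in $\eta$. As
$\eta_t$ is nonincreasing in $t$, the left sides sum to at most
$\Phi_{\eta_n}(L_n)\le L_n(h)+W_n\ln|\cH|/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Write $W_t(r)$ and $\widehat L_t(r)$ for the values after round $t$, and let
$p_t=q_t(A_t)$.

\emph{The caps are valid.} We have $P_t\ge1/T$, and also
$P_t\ge\frac1T+(1-\frac1T)\frac{p_t}2\ge\frac{p_t}2$. By Step~2, either
$\lambda_tp_t\ge2$ or $\lambda_t=T$. In both cases
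$\omega_t\le1/P_t\le\lambda_t\le W_t(r)$ for all $r\in A_t$. So \eqref{eq:base}
applies to every copy. For each expert $\xi=(h,r)$ it gives
\[
\widehat L_T(r)-DW_T(r)\le
\sum_{t:\,r\in A_t}\omega_t1_{h(x_t)\ne y_t}+\sum_{t:\,r\notin A_t}c .
\]
Each $\omega_t$ has mean one given the past. Hence
\begin{equation}
\label{eq:comp}
\E\big[\widehat L_T(r)-DW_T(r)\big]\le\sum_{t=1}^T\ell(\xi(x_t),y_t).
\end{equation}

\emph{The potential.} Consider
\[
\Psi=-\frac1\eta\ln\Big(\frac1N\sum_re^{-\eta(\widehat L(r)-DW(r))}\Big).
\]
It starts at $0$, and for every $r$ its final value is at most
$\widehat L_T(r)-DW_T(r)+(\ln N)/\eta$. With $W^\lambda$ in place of $W$, it is
continuous and piecewise smooth in $\lambda$. Differentiating shows that Step~2
lowers it by exactly
\[
b_t=D\int_0^{\lambda_t}
q_t^\lambda\big(\{r\in A_t:W_{t-1}(r)<\lambda\}\big)\,d\lambda .
\]
Since $\widehat\ell_t\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Step~5 raises it
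by at least
$\langle q_t,\widehat\ell_t\rangle-\frac\eta2\langle q_t,\widehat\ell_t^{\,2}\rangle$.
Thus
\begin{equation}
\label{eq:pot}
\sum_t\langle q_t,\widehat\ell_t\rangle\le
\widehat L_T(r)-DW_T(r)+\frac{\ln N}\eta
+\frac\eta2\sum_t\langle q_t,\widehat\ell_t^{\,2}\rangle+\sum_tb_t .
\end{equation}

\emph{The total credit.} Fix $\lambda>0$. Say that round $t$ \emph{crosses}
$\lambda$ if $\lambda<\lambda_t$ and some $r\in A_t$ has $W_{t-1}(r)<\lambda$.
Let $t_1<\dots<t_m$ be the rounds that cross $\lambda$, with witnesses
$r_1,\dots,r_m$. Then $r_i(x_{t_i})=1$. If $r_i$ accepted $x_{t_j}$ for some
$j<i$, we would have $W_{t_i-1}(r_i)\ge\lambda_{t_j}>\lambda$, a contradiction.
So $r_i(x_{t_j})=0$ for all $j<i$, and $m\le\el$.

For $0<\lambda<\lambda_t$, the integrand of $b_t$ vanishes unless round $t$
crosses $\lambda$. By the minimality of $\lambda_t$, it is at most
$q_t^\lambda(A_t)\le\min\{1,2/\lambda\}$. Therefore, on every run,
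\begin{equation}
\label{eq:credit}
\sum_tb_t\le\el D\int_0^T\min\{1,2/\lambda\}\,d\lambda\le2\el D(1+\ln T).
\end{equation}

\emph{Conclusion.} Given the past, the expected loss of the algorithm in round
$t$ is at most $1/T$ plus the expectation of $\langle q_t,\widehat\ell_t\rangle$.
The expectation of $\langle q_t,\widehat\ell_t^{\,2}\rangle$ is at most
$c^2+p_t/P_t\le9/4$. Take expectations in \eqref{eq:pot} and use
\eqref{eq:comp} and \eqref{eq:credit}:
\[
R_T\le1+\frac{\ln N}\eta+\frac{9\eta T}8+2\el D(1+\ln T).
\]
The stated $\eta$ gives the theorem. If $N=1$, the algorithm does not depend on
$\eta$, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
We use the surrogate gap idea of \citet{vdH20}. Start from $w_1=0$ and let
$s_t=w_t\cdot x_t$. Predict $\sign(s_t)$ if $|s_t|>1/2$. Otherwise predict $+1$
with probability $(1+s_t)/2$ and $-1$ with the remaining probability. Let
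$J=\{t:y_ts_t\le1/2\}$. For $t\notin J$ the loss is zero. For $t\in J$, checking
the cases $|s_t|\le1/2$ and $y_ts_t<-1/2$ gives
\[
\ell(f_t,y_t)\le(1-y_ts_t)-\tfrac14 .
\]
For $t\in J$, let $w_{t+1}$ be the projection of $w_t+\eta_t\omega_ty_tx_t$ onto
the ball of radius $B$, where $\eta_t=1/(2W_t)$. Otherwise let $w_{t+1}=w_t$. No
label is needed when $\omega_t=0$.

Projected gradient descent on a set of diameter $2B$, with nonincreasing steps
$\eta_t$ and gradients $\nabla_t$, has regret at most
$2B^2/\eta_n+\frac12\sum_t\eta_t\|\nabla_t\|^2$ \citep{Zinkevich03}. So, for
$\|w\|\le B$,
\[
\sum_{t\in J}\omega_t(1-y_ts_t)\le
\sum_{t\in J}\omega_t(1-y_t\,w\cdot x_t)+4B^2W_n+\frac14\sum_{t\in J}\omega_t .
\]
Thus \eqref{eq:base} holds with $D=4B^2$ and with $(1-y_t\,w\cdot x_t)_+$ in
place of $1_{h(x_t)\ne y_t}$. In the proof of Theorem~\ref{th:finite}, this
changes only the right side of \eqref{eq:comp}.
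\end{proof}

\subsection{Infinite classes}

Let $\cF$ be a nonempty class of functions with values in a finite set $Y$.
Consider complete binary trees whose internal nodes carry inputs and whose two
edges out of each node carry distinct values in $Y$. The Littlestone dimension of
$\cF$ is the largest depth of such a tree in which every path from the root to a
leaf agrees with a member of $\cF$. An \emph{online function} outputs in round
$t$ a value that depends only on $x_1,\dots,x_t$. The following is the cover of
\citet{BPS09} and \citet{DSBS15}, arranged so that it produces no extra patterns.

\begin{lemma}
\label{lem:soa}
If $\cF$ has Littlestone dimension $m$, there is a set of at most
$(1+(|Y|-1)T)^m$ online functions whose output sequences on any $x_1,\dots,x_T$
are exactly the sequences $(f(x_t))_{t\le T}$ with $f\in\cF$.
\end{lemma}

\begin{proof}
Each online function keeps the subclass of $\cF$ that agrees with its past
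outputs. On a new input, its \emph{default} is a value that leaves a nonempty
subclass of the largest Littlestone dimension, with ties broken by a fixed order
on $Y$. A function is specified by at most $m$ rounds and, for each of them, the
rank of one of the $|Y|-1$ other values. In those rounds it outputs the specified
value, unless this would leave an empty subclass. In all other cases it outputs
the default. The number of functions is at most
$\sum_{i\le m}\binom Ti(|Y|-1)^i\le(1+(|Y|-1)T)^m$.

The subclass is never empty, so every output sequence is that of some $f\in\cF$.
Conversely, at most one value can preserve the dimension of the current subclass,
since two such values would give a deeper tree. Following a given $f$ therefore
requires at most $m$ departures from the default.
\end{proof}

We also use Theorem~1 of \citet{CDGMY18}: with censored feedback, \EXPABS\ has
regret at most $\sqrt{2(1+c^2)T\ln K}$ against any $K$ experts.

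\begin{proof}[Proof of Theorem~\ref{th:infinite}]
If $\el=0$, every expert always abstains and there is nothing to prove.
Otherwise, replace $\cH$ and $\cR$ by the covers of Lemma~\ref{lem:soa}, of sizes
at most $(T+1)^d$ and $(T+1)^v$. Regard the history $(x_1,\dots,x_t)$ as the
input of round $t$. On the $T$ histories that occur, the cover of $\cR$ has the
same patterns as $\cR$, so its eluder dimension there is at most $\el$.

Lemma~\ref{lem:base} and Theorem~\ref{th:finite} give regret
$\tO(\sqrt{vT}+\el d)$. \EXPABS\ on the product of the covers gives
$\tO(\sqrt{vT}+\sqrt{dT})$. Use the algorithm with the smaller bound.

With full feedback, run one base learner per rejector in the cover, with
$\omega_t=W_t=1$. Combine them by exponential weights, whose regret against $N$
experts is at most $\sqrt{(T\ln N)/2}$. The total is $\tO(\sqrt{vT}+d)$.
\end{proof}

\section{Additional material for the stochastic setting}

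\subsection{Regret of \COV}

We use three standard facts.
\begin{itemize}
\item[(F1)] A binary class of VC dimension $m$ has at most $(n+1)^m$ patterns on
$n$ points (Sauer's lemma).
\item[(F2)] Fix $f$ in a binary class of VC dimension $m\ge1$, and draw $n\le T$
i.i.d.\ inputs. With probability at least $1-T^{-2}$, every $f'$ in the class
that agrees with $f$ on them has $\P(f'(x)\ne f(x))=O(m\ln T/n)$
\citep{BEHW89}.
\item[(F3)] Suppose that martingale differences are bounded by $b$ in absolute
value and that their conditional variances always sum to at most $\sigma^2$. With
probability at least $1-2e^{-\Lambda}$, their sum is at most
$\sqrt{2\sigma^2\Lambda}+b\Lambda$ in absolute value \citep{Freedman75}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:sto}]
For a rule $f$, let $G(f)=\E[\ell(f(x),y)]-c$. Fix an expert $(h^*,r^*)$. Let
$r^\circ$ be the representative of $r^*$ chosen after the first $n_0$ rounds, and
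put $G^\circ=G(h^*,r^\circ)$. By (F1), $|\cA|\le(T+1)^v$ and the base learners
have overhead $D$. By (F2), with probability at least $1-T^{-2}$,
\begin{equation}
\label{eq:net}
T\big(G^\circ-G(h^*,r^*)\big)=O(\sqrt{vT}\ln T).
\end{equation}

\emph{Importance weights.} Consider an epoch of length $n$. If an active rejector
accepts $x_t$, then so does a member of $\cC$. By \eqref{eq:cover},
$P_t\ge1/(4\st)=1/W$ in that case. We also have
$P_t\ge\frac14\sum_r\pi_t(r)r(x_t)$. Since $e^x\le1+2x$ on $[0,1]$, the quantity
$\ln\sum_{r\in\cA}e^{Q(r)/W}$ increases in round $t$ by at most
\[
\frac2W\sum_r\pi_t(r)\frac{r(x_t)}{P_t}\le\frac8W .
\]
Hence, on every run and for every active $r$,
\begin{equation}
\label{eq:var}
\sum_t\frac{r(x_t)}{P_t}\le8n+W\ln|\cA|\le8n+W\Lambda .
\end{equation}

\emph{Concentration.} Let $\phi_t$ be rules attached to an active $r$, each
determined before round $t$. Put $g_t=\ell(\phi_t(x_t),y_t)-c$, so that
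$|g_t|\le r(x_t)$. Write
\[
\omega_tg_t-G(\phi_t)=(\omega_t-1)g_t+\big(g_t-G(\phi_t)\big).
\]
Given the past and $(x_t,y_t)$, the first term has mean zero, absolute value at
most $W$, and variance at most $r(x_t)/P_t$. Given the past, the second term has
mean zero and absolute value at most $1$. By \eqref{eq:var} and (F3), with
probability at least $1-4e^{-\Lambda}$,
\begin{equation}
\label{eq:conc}
\Big|\sum_t\big(\omega_tg_t-G(\phi_t)\big)\Big|=O(\sqrt{n\Lambda}+W\Lambda).
\end{equation}

Apply \eqref{eq:conc} to $\phi_t=f_{r,t}$ for each active $r$. If $r^\circ$ is
active, apply it also to $\phi_t=(h',r^\circ)$, where $h'\in\cH'$ represents
$h^*$. The class $\cH'$ was built from $n$ inputs, so (F2) gives
$G(h',r^\circ)\le G^\circ+O(d\ln T/n)$. Finally, \eqref{eq:base} bounds
$n\widehat G_{r^\circ}$ by $\sum_t\omega_tg_t+DW$, with $g_t$ computed for
$(h',r^\circ)$. A union bound shows that, with probability $1-O(1/T)$, every
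completed epoch satisfies, for $\ve=\ve(n)$:
\begin{itemize}
\item[(a)] $|\widehat G_r-G(f_r)|\le\ve$ for every active $r$, where $f_r$ is the
updated rule;
\item[(b)] $\widehat G_{r^\circ}\le G^\circ+\ve$ if $r^\circ$ is active.
\end{itemize}

\emph{Elimination.} Suppose that (a) and (b) hold in all epochs so far. By (a),
the stored rule has $G\le\beta$. If $r^\circ$ is removed, then at that time
$\beta<\widehat G_{r^\circ}-\ve\le G^\circ$, and $\beta$ never increases
afterwards. If $r^\circ$ is active in the current epoch, then after Step~3 we have
$\beta\le\widehat G_{r^\circ}+\ve\le G^\circ+2\ve$. So in both cases every
survivor $r$ satisfies
\[
G(f_r)\le\widehat G_r+\ve\le\beta+2\ve\le G^\circ+4\ve .
\]
If there is no survivor, then $r^\circ$ has been removed and the stored rule has
$G\le G^\circ$.

\emph{Summation.} The rule followed in round $t$ is chosen independently of
$(x_t,y_t)$. An epoch of length $n$ is followed by one of length at most $2n$,
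whose expected regret against $(h^*,r^\circ)$ is therefore at most $8n\ve(n)$
when (a) and (b) have held so far. The initial rounds and the first epoch cost at
most $2n_0$, and the failure events cost $O(1)$. The epoch lengths double. With
\eqref{eq:net}, we get
\[
R_T=O\big(\sqrt{vT}\ln T+\sqrt{\Lambda T}+W(\Lambda+D)\ln T\big),
\]
which is the first claim.

\emph{Minimax bounds.} A second algorithm abstains for
$\min\{T,\lceil\sqrt{(d+v)T}\rceil\}$ rounds. It then keeps one predictor and one
rejector per pattern, and runs \EXPABS\ on their product. By (F1) and (F2), its
regret is $\tO(\sqrt{vT}+\sqrt{dT})$. If $d<v$, this already proves the censored
bound. If $d\ge v$, then \COV\ has regret $\tO(\sqrt{vT}+\st d)$, and we use the
algorithm with the smaller bound.

With full feedback, run \COV\ with $\omega_t=1$ and $W=1$. The term
$(\omega_t-1)g_t$ vanishes, so \eqref{eq:var} is not needed. The rest of the
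proof gives $\tO(\sqrt{vT}+v+d)=\tO(\sqrt{vT}+d)$.
\end{proof}

\subsection{Lower bounds with full feedback}

These bounds use standard arguments, and they also hold with censored feedback.
The \emph{excess loss} of an action is its loss minus $c$.

\begin{lemma}
\label{lem:full}
Let $|\cR|\ge2$ and $1\le d\le T$. In either setting, the minimax regret of the
halfspace instance with full feedback is at least $cd/2$. If $\cR$ has dimension
$v\le T$ in that setting, it is also at least $c'\sqrt{vT}$.
\end{lemma}

\begin{proof}
Fix $u$ accepted by some rejector. Draw $w$ uniformly from $\{\pm1\}^d$, let each
$z_t$ be a uniformly random standard basis vector, and put $y_t=w\cdot z_t$. Some
expert has zero loss. The learner has expected loss at least $c$ whenever a basis
vector appears for the first time, which happens at least $d/2$ times in
expectation. This proves the first bound in both settings.

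For the second bound, fix $z$ and a predictor $h$ that labels it $+1$.

In the adversarial setting, let the labels be i.i.d.\ with $\P(y_t=-1)=c$. Every
action then has nonnegative expected excess loss. Walk down a Littlestone tree of
depth $v$ for $\cR$, showing each node for $n=\lfloor T/v\rfloor$ rounds. Let
$S=\sum(1_{y_t=-1}-c)$ over these rounds, and take the accepting edge if and only
if $S<0$. Repeat the last input in any remaining rounds. Pair $h$ with the
rejector at the leaf. This expert has expected excess loss $-v\,\E|S|/2$. By
H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge c'\sqrt n$.

In the stochastic setting, let $u$ be uniform on a shattered set
$\{u_1,\dots,u_v\}$. Put $\ve=\frac14\min\{c,\kappa\}\sqrt{v/T}$, draw $\theta$
uniformly from $\{\pm1\}^v$, and let $\P(y=-1\mid u_j)=c-\theta_j\ve$. The best
action at $u_j$ is $+1$ if $\theta_j=1$ and $\bot$ otherwise. Some expert takes
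the best action everywhere, and any other action costs at least $\ve$ more.
Changing $\theta_j$ from $1$ to $-1$ changes the law of the sample by a relative
entropy of at most
\[
\frac Tv\cdot\frac{4\ve^2}{(c+\ve)(1-c-\ve)}\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. So in
each round the learner misses the best action with probability at least $1/4$,
and its regret is at least $\ve T/4$.
\end{proof}

\subsection{Lower bound with censored feedback}

Define
\[
M=2\sqrt{\ln T},\qquad\delta=\frac c{4M},\qquad
k=\Big\lfloor\frac d{800\ln T}\Big\rfloor,
\]
\[
g_0(s)=(\kappa-\delta)\sign(s),\qquad g_1(s)=g_0(s)+c\sin(Ms).
\]
We take $T$ large enough that $M\ge2$ and $T^{-1/2}\le\delta\le\kappa$. Then
$|g_0|\le1-2c$ and $|g_1|\le1-c$, so both functions can serve as the conditional
mean of a label. The first lemma shows that the sinusoid helps a halfspace. The
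other two show that $k$ labels cannot reveal it.

\begin{lemma}
\label{lem:gain}
If $Z$ is standard normal, then $\E[g_1(Z)\sign(Z)]\ge\kappa+\delta$.
\end{lemma}

\begin{proof}
Let $I(s)=\E\sin(s|Z|)$. Integration by parts gives $I'(s)=\sqrt{2/\pi}-sI(s)$,
and $I(0)=0$. Using $e^{s^2/2}\ge(s/M)e^{s^2/2}$ on $[0,M]$, we obtain
\[
I(M)=\sqrt{\tfrac2\pi}\,e^{-M^2/2}\int_0^Me^{s^2/2}\,ds
\ge\sqrt{\tfrac2\pi}\,\frac{1-e^{-M^2/2}}M\ge\frac1{2M}.
\]
Hence $\E[g_1(Z)\sign(Z)]=\kappa-\delta+cI(M)\ge\kappa+\delta$.
\end{proof}

\begin{lemma}
\label{lem:hide}
Let $z_1,\dots,z_k$ have Gram matrix $\Gamma\succeq\frac12I_k$. For
$b\in\{0,1\}$, let $\nu_b$ be the law of $(y_1,\dots,y_k)\in\{\pm1\}^k$ when
$w\sim N(0,I_d)$ and, given $w$, the $y_j$ are independent with means
$g_b(w\cdot z_j)$. Then $\nu_1(\sigma)\le2\nu_0(\sigma)$ for every
$\sigma\in\{\pm1\}^k$.
\end{lemma}

\begin{proof}
The vector $(w\cdot z_j)_j$ has the law of $X+X'$, where
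$X\sim N(0,\Gamma-\frac12I_k)$ and $X'\sim N(0,\frac12I_k)$ are independent. Put
$\bar g_b(s)=\E g_b(s+X_1')$. The coordinates of $X'$ are independent, so
\[
\nu_b(\sigma)=\E\prod_{j=1}^k\frac{1+\sigma_j\bar g_b(X_j)}2 .
\]
Now $|\bar g_1(s)-\bar g_0(s)|=ce^{-M^2/4}|\sin(Ms)|\le c/T$, while
$1+\sigma_j\bar g_0(s)\ge2c$. Each factor for $b=1$ is therefore at most
$1+\frac1{2T}$ times the factor for $b=0$. Since $k\le T$, the ratio of the
products is at most $e^{1/2}<2$.
\end{proof}

\begin{lemma}
\label{lem:rip}
Let $z_1,\dots,z_T$ be i.i.d.\ uniform on $S^{d-1}$. With probability at least
$1-1/T$, every $k$ of them have Gram matrix $\succeq\frac12I_k$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Write $z_t=\zeta_t/\|\zeta_t\|$ with
$\zeta_t\sim N(0,I_d)$. A standard Gaussian $d\times k$ matrix has least singular
value below $\sqrt d-\sqrt k-s$ with probability at most $e^{-s^2/2}$
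\citep[Theorem~II.13]{DS01}. By Gaussian concentration,
$\P(\|\zeta_t\|>\sqrt d+s)\le e^{-s^2/2}$. Take $s=\sqrt d/10$ and note that
$k\le d/100$. Except with probability
$(T^k+T)e^{-d/200}\le2T^{-3k}\le1/T$, every $k$ of the $z_t$ form a matrix with
least singular value at least $0.8/1.1>1/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $K=k+1$ and
\[
n=\min\Big\{m-2,\ \Big\lfloor\sqrt{\delta T/(48K)}\Big\rfloor\Big\}.
\]
Suppose first that $n\ge1$. Fix a learner with worst-case regret $V$. We will
show that
\begin{equation}
\label{eq:goal}
V\ge\delta^2Kn/128 .
\end{equation}

\emph{The environments.} Take points $u_0,\dots,u_{n+1}$ and rejectors
$r_0,\dots,r_{n+1}$ as in the definition of $\st$ or $\el$, according to the
setting. Round $t$ belongs to \emph{region} $j$ if $x_t=(u_j,z_t)$. We define
laws $\P_0,\P_1,\dots,\P_n$.

Under each law, the $z_t$ are i.i.d.\ uniform on the sphere, and
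$w_0,\dots,w_n\sim N(0,I_d)$ are independent of each other and of the inputs.
Given all of these, the labels are independent. In region $j$ they have mean
$g_0(w_j\cdot z_t)$, with one exception: under $\P_i$ for $i\ge1$, the mean in
region $i$ is $g_1(w_i\cdot z_t)$. The regions are chosen as follows.
\begin{itemize}
\item In the stochastic setting, they are i.i.d.\ uniform on $\{1,\dots,n\}$ and
independent of the $z_t$. Given the $w_j$, the data are then i.i.d.
\item In the adversarial setting, $\P_0$ shows regions $1,\dots,n$ in order, for
$\lfloor T/n\rfloor$ rounds each, and then region $0$. The law $\P_i$ follows the
same schedule to the end of region $i$, and then shows only region $0$.
\end{itemize}
Under each law, $V$ is at least the learner's expected excess loss minus that of
any expert chosen as a function of the $w_j$. Let $N_i$ be the number of
predictions made in region $i$.

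\emph{The cost of labels.} Where the label has mean $g_0$, any prediction has
expected excess loss at least $(1-(\kappa-\delta))/2-c=\delta/2$, even if the
$w_j$ are known. Under $\P_0$, the rejector $r_{n+1}$ rejects every input that
appears. Hence
\[
V\ge\frac\delta2\sum_{i=1}^n\E_0N_i\ge\frac{\delta K}2\sum_{i=1}^n\P_0(N_i>k).
\]
Suppose that \eqref{eq:goal} fails. Then some $i\ge1$ has
$\P_0(N_i>k)<\delta/64$. Fix this $i$.

\emph{The learner misses region $i$.} Let $F$ be the event that the conclusion of
Lemma~\ref{lem:rip} holds and that region $i$ has at most $2T/n$ rounds. Since
$n\le\sqrt T$, a Chernoff bound shows that $F$ fails with probability at most
$1/T+e^{-\sqrt T/3}\le2/T$.

Condition on the learner's random seed and on all the $z_t$. In the stochastic
setting, condition also on the regions of all rounds and on the labels outside
region $i$. In the adversarial setting, condition instead on the labels of
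regions $1,\dots,i-1$. These variables have the same law under $\P_0$ and
$\P_i$, they determine $F$, and they are independent of $w_i$.

Given these variables, the learner's behavior up to its last round in region $i$
is a deterministic decision tree that queries labels of region $i$. The tree is
the same under both laws. The event $N_i>k$ says that it reaches a $(k+1)$-st
query. This event is a disjoint union of events of the form
$\{(y_t)_{t\in S}=\sigma\}$, where $S$ is a fixed set of $k$ rounds of region
$i$. On $F$, Lemma~\ref{lem:hide} applies to each of them. It follows that
$\P_i(\{N_i>k\}\cap F)\le2\P_0(N_i>k)\le\delta/32$, and so
\[
\E_iN_i\le k+\frac{2T}n\cdot\frac\delta{32}+T\cdot\frac2T
\le2K+\frac{\delta T}{16n}.
\]
The learner's expected excess loss is nonnegative outside region $i$, so under
$\P_i$ its total is at least $-\E_iN_i$.

\emph{The comparator.} By Lemma~\ref{lem:gain}, the halfspace
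$\sign(w_i\cdot z)$ has expected excess loss at most $-\delta/2$ per round of
region $i$. Round $Tw_i/\|w_i\|$ to a nearest integer vector, which defines some
$h\in\cH_d$. The angle between the two normals is acute, and its sine is at most
$\sqrt d/(2T)\le1/(2\sqrt T)$. The two halfspaces disagree on a uniform $z$ with
probability equal to this angle divided by $\pi$, which is at most
$1/(4\sqrt T)\le\delta/4$.

The rejector $r_i$ accepts region $i$ and rejects every other region that appears
under $\P_i$. Region $i$ has at least $T/(2n)$ rounds in expectation. So
$(h,r_i)$ has expected excess loss at most $-\delta T/(8n)$. Since
$\delta T\ge48Kn^2$, we obtain
\[
V\ge\frac{\delta T}{8n}-2K-\frac{\delta T}{16n}\ge3Kn-2K\ge Kn .
\]
This contradicts the assumption that \eqref{eq:goal} fails.

\emph{The rate.} Recall that $\delta^2=c^2/(64\ln T)$ and $K\ge d/(800\ln T)$. If
$n=m-2\ge1$, then $n\ge m/3$ and \eqref{eq:goal} gives $V\ge c'md/\ln^2T$. If
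$n=\lfloor\sqrt{\delta T/(48K)}\rfloor\ge1$, it gives
$V\ge c'\delta^{5/2}\sqrt{KT}$, which is at least a constant times
$\sqrt{dT}/\ln^2T$.

Finally, suppose that $n<1$. Then $m\le2$ or $\delta T<48K$. For large $T$, the
second case forces $k\ge1$, hence $K\le d/(400\ln T)$ and $d\ge c'T$. In both
cases $\min\{md,\sqrt{dT}\}$ is at most a constant times $d$, and the bound
$cd/2$ of Lemma~\ref{lem:full} suffices.
\end{proof}

\section{Additional material for the minimax rates}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds are Theorems~\ref{th:infinite} and~\ref{th:sto}. Each entry of
Table~\ref{tab:rates} is a sum of two terms, and Lemma~\ref{lem:full} and
Theorem~\ref{th:lower} give a lower bound for each term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Let $V$ and $\overline V$ be the minimax regrets with censored and full feedback.
Let $m\ge1$ be the Littlestone dimension of $\cE$ as a class of three-valued
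functions. We first show that
\begin{equation}
\label{eq:ldim}
\overline V\ge c(1-c)\min\{m,T\}.
\end{equation}
Walk down a Littlestone tree of depth $\min\{m,T\}$, using one round per node.
\begin{itemize}
\item If the two edges carry $+1$ and $-1$, draw a uniform label and follow the
matching edge. The action on that edge has zero loss.
\item If they carry $\sigma\in\{\pm1\}$ and $\bot$, let the label be $\sigma$
with probability $1-c$. Follow $\sigma$ if the label is $\sigma$, and $\bot$
otherwise. The action on the chosen edge has expected loss $c^2$.
\end{itemize}
In both cases the learner's expected loss is at least $c$. Take an expert that
agrees with the path, and repeat the last input in any remaining rounds. Label it
by the expert's prediction, or uniformly at random if the expert abstains. These
rounds add nonnegative expected regret, which proves \eqref{eq:ldim}.

If $m\ge T$, then $V\le T=\tO(\overline V)$. Assume now that $m<T$. If all the
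experts abstain on the same set, then $\cE=\cH\times\{r\}$ for a class $\cH$ of
Littlestone dimension $m$. Theorem~\ref{th:infinite} with $v=0$ and $\el=1$ gives
$V=\tO(m)=\tO(\overline V)$.

Otherwise there is an input on which one expert abstains and another predicts.
The adversarial argument of Lemma~\ref{lem:full}, with this input as a tree of
depth one, gives $\overline V\ge c'\sqrt T$. Run \EXPABS\ on the cover of
Lemma~\ref{lem:soa}, which has at most $(2T+1)^m$ members. With \eqref{eq:ldim},
we get
\[
V=\tO(\sqrt{mT})=\tO\Big(\overline V\sqrt{T/\overline V}\Big)
=\tO(T^{1/4})\,\overline V .
\]
The second row of the table in Section~\ref{sec:ex}, with
$n=d=\lceil\sqrt T\rceil$, attains this ratio up to logarithmic factors.
\end{proof}

\end{document}
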